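# Data Reconstruction from Noisy Gradients: An Efficient Attack on Every Separated Batch and Its Sharp Noise Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A defense against gradient inversion can look effective for two reasons. It may remove the information about the data, or it may only make that information expensive to extract. We separate the two for Gaussian gradient noise on random two-layer ReLU networks of width $m$, with worst-case data.

We give a polynomial-time attack that recovers every batch of pairwise separated inputs, with arbitrary labels, from one noisy gradient. The batch may be much larger than the dimension, and the separation may be inverse polynomial. The attack tolerates noise $m^{1/4}$ times as large as the contribution of one example. Under the continuous learning with errors assumption, no polynomial-time attack improves the exponent $1/4$. For unrestricted attacks the threshold is $m^{1/2}$. Both thresholds hold up to a fixed polynomial in the batch size, dimension, inverse separation and $\log m$.

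The attack rests on an identity that turns the second moment of the gradient into a signed measure on the great circles through pairs of inputs.

## 1 Introduction

In federated learning, clients keep their data and send gradients to a server. Gradient inversion attacks can often recover the data from these messages [1, 2], so clients perturb them. The perturbations are usually evaluated by running known attacks against them.

Liu, Wang, Chen and Lei [3] pointed out that such an experiment cannot tell a successful defense from a computationally limited attack. They proposed to study worst-case reconstruction error instead, starting with random two-layer networks. Their upper bounds use the tensor attack of [4], and require $B\le\tilde O(d^{1/4})$ linearly independent inputs in dimension $d$. Their lower bounds are statistical. Two questions remain. Does one efficient attack work on general batches? Is there a noise level at which the data are still present in the gradient but no efficient attack can find them?

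We answer both positively, the second under a standard lattice assumption, and determine the noise exponent at which efficient reconstruction stops. Our attack assumes only that no two inputs are nearly parallel. It needs no linear independence, no randomness in the inputs or labels, and no control over the weights.

Section 2 gives the setting, Section 3 the results and Section 4 an outline of the attack. The appendices contain the proofs.

### 1.1 Related Work

**Reconstruction.** Besides [3, 4], attacks on honestly initialized networks have used independent component analysis [5] and the low rank of the gradient [6]. A server that chooses the weights can isolate individual inputs [7]. Statistical limits on reconstruction are studied in [8, 9].

**Learning ReLU networks.** After exchanging the roles of data and weights, reconstruction becomes the problem of learning a ReLU network with $B$ units from Gaussian examples. The labels of the batch become its output weights.

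For positive output weights, implicit moment methods [10, 11] have led to fully polynomial algorithms [12, 13]. A bounded number of negative weights can be handled when examples are noiseless [14]. A batch with balanced labels has $B/2$ negative weights. For arbitrary signs, the algorithms of [15, 16] take time exponential in $B$, correlational queries cannot give polynomial time [17], and learning from noisy values is cryptographically hard when biases are allowed [18]. Efficient algorithms exist when the learner chooses its query points [19, 20]. We show that noisy *gradients at random points* suffice for separated bias-free networks with arbitrary signs.

**Borrowed tools.** Compressing moment tensors one index at a time is due to [10, 11], and tensor trains are used for this purpose in [13]. Appendix A.3 belongs to that line of work; we prove the version we need. Our hard batch is the alternating planar construction of [17], and our rejection sampler adapts one from [21]. Lemma A.2 uses the classical divergence form of the Hessian determinant. Lemma A.3 is a quantitative relative of Minkowski's quadratic inequality for zonotopes.

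## 2 Preliminary

We use the network of [3] with ReLU activation, in mean-field coordinates:
$$f(x)=\frac1m\sum_{j=1}^m\alpha_j\,\mathrm{ReLU}(w_j\cdot x),\qquad \alpha_j\sim N(0,1),\quad w_j\sim N(0,I_d),$$
all independent. The loss is $L=\sum_{i=1}^B(f(x_i)-y_i)^2$. With $r_i=2(f(x_i)-y_i)$, the $j$-th block of $G=m\nabla_{(\alpha,w)}L$ is
$$G_j=\Big(\sum_i r_i\,\mathrm{ReLU}(w_j\cdot x_i),\ \ \alpha_j\sum_i r_i\mathbf 1[w_j\cdot x_i>0]\,x_i\Big).$$
The attacker sees the weights and $G+s\xi$, where $\xi$ is standard Gaussian. Thus $s$ measures the noise per coordinate against the contribution of one example to one block.

For unit vectors let
$$\operatorname{dist}(x,x')=\sqrt{1-(x\cdot x')^2}=\|xx^\top-x'x'^\top\|_F/\sqrt2 .$$
This is a metric on lines, and $\min_\pm\|x\pm x'\|\le\sqrt2\operatorname{dist}(x,x')$.

**Assumption 2.1.** The batch is fixed before the weights are drawn. It satisfies $\|x_i\|=1$, $y_i\in\{\pm1\}$, and $\operatorname{dist}(x_i,x_j)\ge\delta$ for $i\ne j$, where $0<\delta\le1$.

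For example, any non-proportional 8-bit images, once normalized, satisfy this with $\delta=\Omega(1/d)$.

An attack has *error $\epsilon$* if, up to a permutation, it returns every label exactly and every input to within $\operatorname{dist}\le\epsilon$. Inputs are thus recovered up to sign. A known open half-space containing the data removes this ambiguity.

Let $G^*$ be $G$ with each $r_i$ replaced by $-2y_i$. Since $\mathbb E f(x_i)^2=1/(2m)$ and $\mathbb E\|m\nabla f(x_i)\|^2=m$, we have
$$\mathbb E\|G-G^*\|\le\sqrt2B,\qquad \mathbb E\|G^*\|^2\le 6mB^2. \tag{1}$$
Put $c_i=-y_i$ and $b=\sum_ic_ix_i$, and define
$$g(w)=\sum_{i=1}^B c_i\operatorname{sgn}(x_i\cdot w)\,x_i. \tag{2}$$
Then $G_j^*=\big(w_j\cdot(b+g(w_j)),\ \alpha_j(b+g(w_j))\big)$.

The symbol $\mathsf P$ denotes a fixed polynomial in $B,d,1/\delta,\log m$, which may change between occurrences. The attacker knows $B,\delta,s$. We count arithmetic operations and treat Gaussian sampling and singular value decomposition as primitives.

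Only the computational lower bound uses the following assumption.

**Assumption 2.2 (continuous learning with errors, CLWE).** Let $u$ be a uniformly random unit vector. A sample is $(v,\ d\,(u\cdot v)+e \bmod 2\pi)$, where $v\sim N(0,I_d)$ and $e\sim N(0,\beta^2)$. For every constant $C>0$ and $\beta=d^{-C}$, every polynomial-time algorithm has advantage $o(1)$ in distinguishing such samples from samples whose second entry is independent and uniform.

After rescaling, this is the problem of [21] with $\gamma=d/\sqrt{2\pi}$. That paper gives a quantum reduction to it from worst-case lattice problems with polynomial approximation factors, whenever $\gamma\ge2\sqrt d$ and $\gamma/\beta$ is polynomially bounded.

## 3 Theoretical Analysis

**Theorem 3.1 (efficient attack).** Under Assumption 2.1, if $m\ge\mathsf P\,(1+s)^4$, an attack running in time $\mathrm{poly}(m)$ has error at most $\mathsf P\,(1+s)/\sqrt m$ with probability at least $0.9$.

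**Theorem 3.2 (statistical threshold).**

(a) Without the time bound, the conclusion of Theorem 3.1 holds for $m\ge\mathsf P\,(1+s)^2$.

(b) If $m=o(s^2/B^2)$, the observation is within total variation $o(1)$ of the weights together with pure noise $s\xi$.

**Theorem 3.3 (computational threshold).** For even $d$ there is a distribution over batches with $B=6d^4$ and $\delta=2/B$ that has the following property under Assumption 2.2. Let $s$ and $m$ be polynomially bounded in $d$, with $m\le s^4/d^{19}$. Then no polynomial-time algorithm distinguishes the observation from the weights together with pure noise. Moreover, any polynomial-time attack outputs a unit vector $\hat x$ with $\max_i|\hat x\cdot x_i|\ge d^{-1/5}$ with probability only $o(1)$.

Take $B$ and $\delta$ as in Theorem 3.3, fix $\vartheta$, and let $s=m^\vartheta$ and $m=d^C$ for a sufficiently large constant $C$. The theorems give the following worst-case picture.

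| Noise $s=m^\vartheta$ | Polynomial-time attacks | Unrestricted attacks |
|---|---|---|
| $\vartheta<1/4$ | recover every batch | recover every batch |
| $1/4<\vartheta<1/2$ | fail on some batches (CLWE) | recover every batch |
| $\vartheta>1/2$ | fail | fail |

In the middle range, the hard batches pass every efficient empirical evaluation, although the noisy gradient determines them to vanishing error.

The attack also survives the following defenses considered in [3].

### 3.1 Local and secure aggregation

Secure aggregation reveals the gradient of the union of the clients' batches, so Theorem 3.1 applies to that union.

**Proposition 3.4.** Suppose the client takes $T$ gradient steps on its batch in the coordinates $(\alpha,w)$, with step size at most $1$. Let $G$ be replaced by its average over these steps. Then Theorem 3.1 holds with $\mathsf P$ also polynomial in $T$.

### 3.2 Clipping and noise

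**Proposition 3.5.** If the client releases $\min\{1,C/\|G\|\}\,G+s\xi$, Theorem 3.1 holds with $s$ replaced by $s\max\{1,3B\sqrt m/C\}$.

### 3.3 Dropout

**Proposition 3.6.** Suppose dropout with keep probability $q$ is applied before the noise, with secret masks drawn independently per neuron, per neuron and example, or per gradient entry. Then Theorem 3.1 holds with $\mathsf P$ also polynomial in $1/q$.

## 4 Description of the Proposed Attack Algorithm

Each neuron provides a noisy value of $b+g$ at a Gaussian point. Statistics that are linear in these values give the even moments of the signed measure
$$\mu_1(p)=\sum_ic_i\,p(x_i).$$
The attack of [4] uses moments of this kind. With mixed labels, all even moments of degree below $B$ can vanish.

We therefore also use $gg^\top$. Let $U_{ij}$ be the uniform probability measure on the great circle through $x_i$ and $x_j$. Lemma A.2 shows that statistics linear in $gg^\top$ give the moments of
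$$\mu_2=\sum_{i\ne j}c_ic_j\operatorname{dist}(x_i,x_j)\,U_{ij}.$$
Lemma A.3 shows that the total masses of $\mu_1$ and $\mu_2$ cannot both be small. This replaces the positivity that earlier moment algorithms need. The attack repeats four steps.

1. **Follow the mass.** For $t=1,\dots,k$, construct a low-dimensional subspace of order-$t$ tensors that retains the trace of the moment matrix. For a signed measure, the subspace may miss most of the support. It cannot miss all of it, because the trace is nonzero.
2. **Decode.** List the unit vectors whose $k$-th powers overlap the final subspace. This locates an input, or a circle through two inputs. A grid on that circle contains a point near an input.
3. **Verify and refine.** Test the candidates by a high-order power iteration.
4. **Subtract.** Remove the recovered input from $g$.

The variance of the quadratic statistics grows as $s^4$, which accounts for the width in Theorem 3.1.

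## 5 Conclusion

For separated worst-case batches, Gaussian noise stops efficient reconstruction at exponent $1/4$ and stops all reconstruction at exponent $1/2$.

The thresholds are sharp in the exponent of $m$ only. The polynomial $\mathsf P$ has large degree, and the bounds of [3] are better for small, well-conditioned batches. The hard batches are constructed, so Theorem 3.3 gives no guarantee for natural data.

Our noise is isotropic in $(\alpha,w)$, which scales it to each layer. Noise of level $\sigma_0$ in the coordinates $(\alpha/m,w)$ of [3] corresponds to $s=m\sigma_0$ on the first layer, the only layer our attack reads. Magnitude pruning and batches with near-duplicates are not covered.

## References

1. L. Zhu, Z. Liu, S. Han. Deep leakage from gradients. NeurIPS 2019.
2. J. Geiping, H. Bauermeister, H. Dröge, M. Moeller. Inverting gradients. NeurIPS 2020.
3. S. Liu, Z. Wang, Y. Chen, Q. Lei. Data reconstruction attacks and defenses: a systematic evaluation. arXiv:2402.09478.
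4. Z. Wang, J. D. Lee, Q. Lei. Reconstructing training data from model gradient, provably. arXiv:2212.03714.
5. S. Kariyappa et al. Cocktail party attack. ICML 2023.
6. D. Dimitrov, M. Baader, M. Müller, M. Vechev. SPEAR: exact gradient inversion of batches in federated learning. NeurIPS 2024.
7. L. Fowl et al. Robbing the Fed. ICLR 2022.
8. Y. Chen, G. Gürsoy, Q. Lei. Optimal defenses against gradient reconstruction attacks. arXiv:2411.03746.
9. M. Cairney-Leeming, S. Bombari, M. Mondelli. A sharp transition in data reconstruction under differential privacy. arXiv:2609.37344.
10. J. Li, A. Liu. Clustering mixtures with almost optimal separation in polynomial time. STOC 2022.
11. I. Diakonikolas, D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.
12. I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.
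13. Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.
14. Learning ReLU networks with few negative output weights in polynomial time. arXiv:2612.46329.
15. S. Chen, S. Narayanan. A faster and simpler algorithm for learning shallow networks. arXiv:2307.12496.
16. I. Diakonikolas, D. Kane. Efficiently learning one-hidden-layer ReLU networks via Schur polynomials. arXiv:2307.12840.
17. I. Diakonikolas, D. Kane, V. Kontonis, N. Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. arXiv:2006.12476.
18. S. Li, I. Zadik, M. Zampetakis. On the hardness of learning one hidden layer neural networks. arXiv:2410.03477.
19. S. Milli, L. Schmidt, A. Dragan, M. Hardt. Model reconstruction from model explanations. FAT* 2019.
20. S. Chen, A. Klivans, R. Meka. Efficiently learning any one hidden layer ReLU network from queries. arXiv:2111.04727.
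21. J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. STOC 2021.
22. I. Oseledets. Tensor-train decomposition. SIAM J. Sci. Comput. 33, 2011.

## Appendix A: Analysis of Reconstruction Upper Bound

### A.1 Full statement

We allow real coefficients in (2), with $|c_i|\ge1$ and $\sum_i|c_i|\le M$ for a known integer $M$. Thus $B\le M$ and $\|g(w)\|\le M$. The inputs remain $\delta$-separated, and $\mathsf P$ may depend polynomially on $M$.

**Assumption A.1.** There are i.i.d. triples $(w_j,Y_j,Q_j)$, $j\le m$, with $w_j\sim N(0,I_d)$ and
$$\mathbb E[Y\mid w]=g(w)+b,\qquad \mathbb E[Q\mid w]=g(w)g(w)^\top+A_0+A_1(w).$$
Here $b$ and $A_0$ are constant and $A_1$ is odd; all three may be unknown. For a known $\nu\ge M$,
$$\mathbb E[\|Y\|^2\mid w]\le\nu^2,\qquad \mathbb E[\|Q\|_F^2\mid w]\le\nu^4.$$
The algorithm receives $(w_j,\tilde Y_j,\tilde Q_j)$. For a known $K\ge1$, on an event $\mathcal E$ of probability at least $0.95$,
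$$\sum_j\|\tilde Y_j-Y_j\|^2\le K^2,\qquad\sum_j\|\tilde Q_j-Q_j\|_F^2\le K^2\nu^2 .$$
The perturbations may depend on all the triples.

**Theorem A.1 (full version of Theorems 3.1 and 3.2(a)).** Under Assumption A.1, let $\epsilon\in(0,1]$ and $m\ge\mathsf PK^2(\nu^4+\nu^2/\epsilon^2)$. A polynomial-time algorithm returns every $x_i$ to distance $\epsilon$, and the sign of every $c_i$, with probability at least $0.9$. Without the time bound, the term $\nu^4$ can be dropped.

We describe the algorithm through queries. A *query* is an efficiently computable function $\Phi(w,z)$ of two independent standard Gaussian vectors, with $\mathbb E\Phi=0$ and $\mathbb E\|\Phi\|^2\le1$.

- A *linear* query takes values in $\mathbb R^d$. Its value is $\mathbb E\langle g,\Phi\rangle$.
- A *quadratic* query takes values in $\mathbb R^{d\times d}$, with the Frobenius norm, and $\mathbb E_z\Phi$ is even in $w$. Its value is $\mathbb E\langle gg^\top,\Phi\rangle$.

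The *tolerance* is the additive error allowed in the answer.

### A.2 Two signed measures

For a polynomial $p$ define $\mathcal Hp(w)=\mathbb E_z\,p(w+\mathrm iz)$. In any orthonormal coordinates, $\mathcal H$ sends $x^\beta$ to the Hermite polynomial $\prod_aHe_{\beta_a}(w_a)$. This gives two standard facts.

- Conditioning $\mathcal Hp$ on the projection of $w$ to a subspace gives $\mathcal H$ of the restriction of $p$ to that subspace.
- For bounded $\psi$, Gaussian integration by parts gives $\mathbb E[\psi\,\mathcal H(qp)]=\mathbb E[(q(\partial)\psi)\,\mathcal Hp]$, with distributional derivatives.

**Lemma A.2.** Let $k$ be even.

(a) If $p$ is homogeneous of degree $k-1\ge1$, then
$$\mathbb E[g\,\mathcal Hp]=\lambda_k\sum_ic_i\,p(x_i)\,x_i,\qquad\lambda_k=(-1)^{k/2-1}\sqrt{2/\pi}\,(k-3)!!.$$
Moreover $(k-1)!\le2k^2\lambda_k^2$.

(b) If $p$ is homogeneous of degree $k\ge0$ and $p_{ab}(x)=(x_ax_b-\mathbf 1_{a=b}\|x\|^2)\,p(x)$, where $a,b$ index coordinates, then
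$$\sum_{a,b}\mathbb E[g_ag_b\,\mathcal Hp_{ab}]=\frac2\pi(-1)^{k/2}\,k!!\ \mu_2(p).$$

*Proof.* (a) For each $i$, restrict to the line through $x_i$ and use $\mathbb E[\operatorname{sgn}(t)He_{k-1}(t)]=\sqrt{2/\pi}\,He_{k-2}(0)=\lambda_k$. The inequality follows from $(k-1)!\le((k-1)!!)^2$.

(b) Fix $i,j$ and put $t=x_i\cdot w$, $t'=x_j\cdot w$ and $\rho=x_i\cdot x_j$. The coefficient of $c_ic_j$ on the left is
$$\mathbb E[\operatorname{sgn}(t)\operatorname{sgn}(t')\,\mathcal H(qp)],\qquad q(x)=(x_i\cdot x)(x_j\cdot x)-\rho\|x\|^2 .$$
For $i=j$ this is zero, since $\mathcal H(qp)$ has mean zero. For $i\ne j$, restrict to the plane spanned by $x_i,x_j$. There
$$q(\partial)=(\partial_t+\rho\partial_{t'})(\rho\partial_t+\partial_{t'})-\rho(\partial_t^2+2\rho\partial_t\partial_{t'}+\partial_{t'}^2)=(1-\rho^2)\,\partial_t\partial_{t'}.$$
Applied to $\operatorname{sgn}(t)\operatorname{sgn}(t')$, this gives a point mass of weight $4(1-\rho^2)$ at $t=t'=0$. The density of $(t,t')$ at that point is $1/(2\pi\sqrt{1-\rho^2})$. Finally, for a planar Gaussian $z$ we have $\mathbb E\|z\|^k=k!!$, so
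$$\mathcal Hp(0)=\mathbb E\,p(\mathrm iz)=(-1)^{k/2}k!!\,U_{ij}(p).$$
Multiplying these three factors proves the claim. ∎

**Lemma A.3.** Let $B\ge1$, $N=\lceil\delta^{-2}\log(2M)\rceil$ and $\kappa=1/(8\sqrt N)$. Then $\max\{|\mu_1(1)|,|\mu_2(1)|\}\ge\kappa$.

*Proof.* On $[0,1]$ we have $\sqrt{1-t}=1-\sum_{n\ge1}\beta_nt^n$, where $\beta_n>0$ and
$$\sum_{n>N}\beta_n=\binom{2N}N4^{-N}\ge\frac1{2\sqrt N}.$$
Hence
$$\mu_1(1)^2-\mu_2(1)=\sum_{n\ge1}\beta_n\Big\|\sum_ic_ix_i^{\otimes2n}\Big\|^2 .$$
For $n>N$, the off-diagonal Gram entries $(x_i\cdot x_j)^{2n}$ are at most $1/(2M)$. The squared norm is then at least $\frac12\sum_ic_i^2\ge\frac12$. So the right side is at least $2\kappa$, which is impossible if both masses are below $\kappa$ in absolute value. ∎

### A.3 Tensor method

For $h\in(\mathbb R^d)^{\otimes k}$ write $h(x)=\langle h,x^{\otimes k}\rangle$, and let $\|h\|$ be the Euclidean norm. A *tensor train* of rank $D$ represents the entries of $h$ as matrix products $C_1(a_1)\cdots C_k(a_k)$, with all matrix dimensions at most $D$. Sums, norms and contractions of tensor trains take time $\mathrm{poly}(k,d,D)$. So does a truncated SVD across the cut between positions $t$ and $t+1$ [22].

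We want to estimate $\mu_1(h)$ and $\mu_2(h)$ in time polynomial in $k$. The first step locates the points where $h$ is large.

**Lemma A.4.** Given a nonzero tensor train $h$ with $\|h\|\le1$, a randomized polynomial-time procedure outputs unit vectors $u_1,\dots,u_k$ with the following property. For every unit $x$ with $|h(x)|\ge\tau$, with probability at least $\tau^2/4$ some $t$ satisfies
$$\operatorname{dist}(u_t,x)^2\le r^2:=54\log(2/\tau)/k .$$

*Proof.* Let $h_0=h/\|h\|$. At step $t$, view $h_{t-1}$ as a matrix $H$ with $d$ rows, and put $\Sigma_t=HH^\top$. This matrix has trace one. Output a top eigenvector $u_t$ of it.

Then draw $z_t$ with density $a_t=z_t^\top\Sigma_tz_t$ relative to $N(0,I_d)$. To do so, choose an eigenvector with probability equal to its eigenvalue, give that coordinate a $\pm\chi_3$ law, and leave the others Gaussian. Obtain $h_t$ by contracting the first index of $h_{t-1}$ with $z_t$ and dividing by $\sqrt{a_t}$. By construction, $\prod_ta_t=\langle h_0,z_1\otimes\dots\otimes z_k\rangle^2$.

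In the rest of the proof, $\mathbb E$ treats the $z_t$ as independent standard Gaussians. With $b_t=(z_t\cdot x)^2$,
$$\mathbb E\prod_t\sqrt{a_tb_t}\ \ge\ \Big|\mathbb E\,\langle h_0,\otimes_tz_t\rangle\prod_t(z_t\cdot x)\Big|=|h_0(x)|\ge\tau. \tag{3}$$

Fix $z_1,\dots,z_{t-1}$. Put $\Delta=\Sigma_t-xx^\top$ and $e=a_t-b_t$. Since $\Delta$ is traceless, $\mathbb Ee^2=2\|\Delta\|_F^2$ and $\mathbb Ee^4\le15(\mathbb Ee^2)^2$. Also $\mathbb Ea_t^2,\mathbb Eb_t^2\le3$. Applying Cauchy–Schwarz twice gives
$$(\mathbb Ee^2)^2\le\mathbb E(\sqrt{a_t}-\sqrt{b_t})^2\cdot\mathbb E[2(a_t+b_t)e^2]\le27\,\mathbb E(\sqrt{a_t}-\sqrt{b_t})^2\cdot\mathbb Ee^2 .$$
Thus $\mathbb E\sqrt{a_tb_t}\le1-\|\Delta\|_F^2/27$.

The inequality $u_t^\top\Sigma_tu_t\ge x^\top\Sigma_tx$ gives
$$\operatorname{dist}(u_t,x)^2\le\langle\Delta,u_tu_t^\top-xx^\top\rangle\le\sqrt2\|\Delta\|_F\operatorname{dist}(u_t,x).$$
Therefore $\mathbb E\sqrt{a_tb_t}\le1-\operatorname{dist}(u_t,x)^2/54$.

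Let $\mathcal A$ be the event that some $u_t$ is within $r$ of $x$. Each $u_t$ depends only on $z_1,\dots,z_{t-1}$. Integrating $z_k,\dots,z_1$ in turn shows that $\mathcal A^c$ contributes at most $e^{-kr^2/54}=\tau/2$ to (3). By Cauchy–Schwarz, $\mathcal A$ contributes at most $(\mathbb E[\mathbf 1_{\mathcal A}\prod_ta_t])^{1/2}$, which is the square root of the success probability. ∎

For a unit vector $u$, split each factor $\mathbb R^d$ as $\mathbb Ru\oplus u^\perp$. Let $\Pi_{u,\ell}$ be the orthogonal projection onto the tensors with at most $\ell$ factors in $u^\perp$. Call the tensors in its range *$(u,\ell)$-local*. Applying $\Pi_{u,\ell}$ multiplies the rank of a tensor train by at most $\ell+1$, since it suffices to carry a counter along the train.

**Lemma A.5.** Let $h$ be a tensor train with $\|h\|\le1$, let $\tau,\zeta\in(0,1)$, and put $\ell=\lceil56\log_2(2/\tau)\rceil$. In time $\mathrm{poly}(k,d,D,1/\tau,\log(1/\zeta))$ one can compute at most $4/\tau^2$ tensor trains $\phi_n$, each of norm at most one and $(u_n,\ell)$-local for a known $u_n$, such that with probability $1-\zeta$,
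$$\sup_{\|x\|=1}\Big|h(x)-\sum_n\phi_n(x)\Big|\le6\tau .$$

*Proof.* Repeat the following round on the current tensor $h$, stopping if it becomes zero.

1. At each cut in turn, discard the singular values below $\tau^3/k$.
2. Run Lemma A.4 $O(\tau^{-2}\log(5/(\tau\zeta)))$ times.
3. If an output $u$ has $\|\Pi_{u,\ell}h\|\ge\tau/2$, record $\Pi_{u,\ell}h$ and subtract it from $h$. Otherwise stop.

A truncation in step 1 can be written as a projection acting on either side of its cut. It therefore increases neither the norm nor the rank at another cut. After step 1 the rank is at most $k^2/\tau^6$, and the values on the sphere have changed by at most $\tau^3$.

Each subtraction lowers $\|h\|^2$ by at least $\tau^2/4$. So there are at most $4/\tau^2$ subtractions and $5/\tau^2$ rounds, and the total truncation error is at most $5\tau$.

Suppose $|h(x)|\ge\tau$ for some unit $x$ after step 1. Except with probability $\zeta\tau^2/5$, step 2 finds $u$ with $\pi_0:=\operatorname{dist}(u,x)^2\le54\log(2/\tau)/k$. Then
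$$\|(I-\Pi_{u,\ell})x^{\otimes k}\|^2=\Pr[\mathrm{Bin}(k,\pi_0)>\ell]\le2^{-\ell}e^{k\pi_0}\le\tau^2/4 .$$
Hence $\|\Pi_{u,\ell}h\|\ge\tau/2$, and the procedure continues. So the final remainder is at most $\tau$ on the sphere. ∎

**Proposition A.6.** Let $h$ be a tensor train of even order $k$ with $\|h\|\le1$. With probability $1-\zeta$, both $\mu_1(h)$ and $\mu_2(h)$ can be estimated to within $\eta$. The time, the number of queries and the inverse tolerance are $\mathrm{poly}(k,d,D,M,1/\eta,\log(1/\zeta))$.

*Proof.* Both measures have total variation at most $M^2$. By Lemma A.5 with $\tau=\eta/(12M^2)$, it suffices to treat one $(u,\ell)$-local tensor $\phi$ to accuracy $\eta\tau^2/8$. Note that $2^\ell=\mathrm{poly}(M/\eta)$.

Choose coordinates with $u=e_1$. Let $p=\sum_\beta p_\beta x^\beta$ be homogeneous of degree $n$, with degree at most $\ell'$ in the other coordinates. Define
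$$\Phi_p(w,z)=\operatorname{Re}\sum_\beta p_\beta\,He_{\beta_1}(w_1)\prod_{a\ge2}(w_a+\mathrm iz_a)^{\beta_a}.$$
This is the real part of $p(w+\mathrm iz)$ with only $z_1$ integrated out. It is computable from a tensor train for $p$ by expanding a polynomial in the single variable $z_1$.

Clearly $\mathbb E_z\Phi_p=\mathcal Hp$. The complex functions multiplying the $p_\beta$ are orthogonal, with squared norms $\beta!\,2^{n-\beta_1}$. So if a tensor $h_p$ represents $p$,
$$\mathbb E\Phi_p^2\le2^{\ell'}\sum_\beta\beta!\,p_\beta^2=2^{\ell'}n!\,\|\mathrm{Sym}\,h_p\|^2\le2^{\ell'}n!\,\|h_p\|^2 .$$

For $\mu_1$, let $\phi_a$ be the slices of $\phi$ along its first index, so that $\phi(x)=\sum_ax_a\phi_a(x)$. Take $\Phi=(\Phi_{\phi_a})_a/\lambda_k$. Lemma A.2(a) gives $\mathbb E\langle g,\Phi\rangle=\mu_1(\phi)$ and $\mathbb E\|\Phi\|^2\le2^{\ell+1}k^2$.

For $\mu_2$, apply Lemma A.2(b) to $p=\phi$, and take
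$$\Phi=\frac{\pi(-1)^{k/2}}{2\,k!!}\,(\Phi_{p_{ab}})_{a,b}.$$
Then $\mathbb E\langle gg^\top,\Phi\rangle=\mu_2(\phi)$. Here $\ell'=\ell+2$ and $n=k+2$. Since $k!\le(k!!)^2$, we get $\mathbb E\|\Phi\|_F^2=O(2^\ell k^2d^2)$.

Both functions have mean zero, and in the second case $\mathbb E_z\Phi$ is even. Dividing by the square roots of these bounds turns them into queries. ∎

### A.4 Finding one input

**Proposition A.7.** Let $B\ge1$ and $\epsilon_0\in(0,1)$. With probability $1-\zeta$, one can compute a list containing a unit vector within distance $\epsilon_0$ of some $x_i$. The time, the number of queries and the inverse tolerance are $\mathrm{poly}(M,d,1/\delta,1/\epsilon_0,\log(1/\zeta))$.

*Proof.* Run the procedure below for both measures and join the lists. We analyze it for a measure $\mu\in\{\mu_1,\mu_2\}$ with $|\mu(1)|\ge\kappa$, which exists by Lemma A.3. Put
$$\gamma=\frac{\kappa}{2M^2},\qquad R=M^2(k+1),\qquad\tau=\sqrt{\frac{\gamma}{2R}},\qquad r=\sqrt{\frac{54\log(2/\tau)}k}.$$
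Choose a polynomially large $k$ with $r\le\gamma\epsilon_0/14$.

The $t$-th tensor powers of the points of a great circle span a space of dimension $t+1$. So for $t\le k$, the powers $x^{\otimes t}$ with $x$ in the support of $\mu$ span a space of dimension at most $R$.

*Following the mass.* We construct linear maps $V_t$ on $(\mathbb R^d)^{\otimes t}$ with at most $R$ orthonormal rows. Start with $V_0=1$, and write $v_t(x)=V_tx^{\otimes t}$. Given $V_{t-1}$, consider
$$S_t=\int(v_{t-1}(x)\otimes x)(v_{t-1}(x)\otimes x)^\top\,d\mu(x).$$
This symmetric matrix has size at most $Rd$ and rank at most $R$. Each entry is $\mu(h)$, where $h$ is the tensor product of two rows of $V_{t-1}\otimes I$. Such an $h$ is a unit tensor train of order $2t$ and rank at most $R$.

By Proposition A.6, compute a symmetric $\hat S_t$ with $\|\hat S_t-S_t\|_{\rm op}\le\eta:=\kappa/(4kR)$. Let the rows of $E_t$ be eigenvectors of $\hat S_t$ for its $R$ eigenvalues of largest absolute value, or all its eigenvectors if there are fewer. Set $V_t=E_t(V_{t-1}\otimes I)$.

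By Weyl's inequality, the discarded eigenvalues have absolute value at most $\eta$. The compression of $S_t$ to the discarded space thus has norm at most $2\eta$ and rank at most $R$. Its trace is at most $2R\eta$ in absolute value. Since $\|x\|=1$ on the support,
$$\operatorname{tr}S_t=\mu(\|v_{t-1}\|^2),\qquad\operatorname{tr}(E_tS_tE_t^\top)=\mu(\|v_t\|^2).$$
Summing the losses over $t$ gives
$$|\mu(\|v_k\|^2)|\ge\kappa-2kR\eta=\kappa/2. \tag{4}$$

*Decoding.* On the sphere, $0\le\|v_k\|^2\le1$. If $\mu=\mu_1$, then (4) gives an input with $\|v_k(x_i)\|^2\ge\gamma$. In that case put $x=x'=x_i$.

If $\mu=\mu_2$, then (4) gives a pair with $U_{ij}(\|v_k\|^2)\ge\gamma$. So $\|v_k\|^2\ge\gamma/2$ on at least a $\gamma/2$ fraction of their circle. The points within distance $\gamma/4$ of a given point occupy a fraction $\frac2\pi\arcsin(\gamma/4)\le\gamma/4$. We can therefore choose $x,x'$ on the circle, both with $\|v_k\|^2\ge\gamma/2$, such that $\operatorname{dist}(x,x')\ge\gamma/4$.

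In both cases $x_i=\theta x+\theta'x'$ with $|\theta|,|\theta'|\le4/\gamma$. At each of $x,x'$, some row $h$ of $V_k$ has $|h|\ge\tau$. Run Lemma A.4 on every row $O(\tau^{-2}\log(4/\zeta))$ times. Except with probability $\zeta/2$, the outputs include vectors within $r$ of $x$ and of $x'$.

For all pairs of outputs $u,u'$, list the normalizations of the nonzero vectors $\tilde\theta u+\tilde\theta'u'$ with $\tilde\theta,\tilde\theta'\in r\mathbb Z\cap[-4/\gamma,4/\gamma]$. Before normalization, one of them is at Euclidean distance at most $8\sqrt2r/\gamma+2r\le\epsilon_0$ from $x_i$. Its line is then within $\epsilon_0$ of $x_i$. ∎

### A.5 Error bound

Fix $\epsilon_0=10^{-5}\delta^2/M^2$. For $\epsilon\le\epsilon_0$, let $n$ be the least even integer with $n\ge1+8\delta^{-2}\log(100M/\epsilon)$. For a unit vector $v$ put
$$T(v)=\sum_jc_j(x_j\cdot v)^{n-1}x_j .$$
By Lemma A.2(a), the $d$ linear queries $e_aHe_{n-1}(v\cdot w)/\sqrt{(n-1)!}$, at tolerance $\epsilon/(200n\sqrt d)$, give $\hat T$ with $\|\hat T-T(v)\|\le\epsilon/100$. Say that $v$ *passes* if $\|\hat T\|\ge1/2$.

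**Lemma A.8.** Let $x_i$ be an input nearest to $v$.

(a) If $v$ passes, then $\operatorname{dist}(\hat T/\|\hat T\|,x_i)\le\epsilon/25$.

(b) If $\operatorname{dist}(v,x_i)\le\epsilon$, then $|v\cdot\hat T-c_i|\le600M^2\epsilon/\delta^2$, and $v$ passes.

*Proof.* Every other input is at distance at least $\delta/2$ from $v$. Together they contribute at most $Me^{-(n-1)\delta^2/8}\le\epsilon/100$ to $T(v)$. Thus
$$\|\hat T-c_i(x_i\cdot v)^{n-1}x_i\|\le\epsilon/50,$$
which gives (a).

In (b), $(x_i\cdot v)^n\ge1-n\epsilon^2/2$ and $n\le1100M/(\delta^2\epsilon)$. Hence
$$|v\cdot\hat T-c_i|\le Mn\epsilon^2/2+\epsilon/50\le600M^2\epsilon/\delta^2<1/2 .$$
Since $|c_i|\ge1$, the vector $v$ passes. ∎

Starting from a vector that passes at level $\epsilon_0$, we can repeatedly replace $v$ by $\hat T/\|\hat T\|$ and halve $\epsilon$. This refines an input and its coefficient to any accuracy $\epsilon'$ in $O(\log(1/\epsilon'))$ steps.

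### A.6 Proof of Theorem A.1

We may assume $\epsilon\le\epsilon_0$.

**Recovering all inputs.** Let $t_0=1/\mathsf P$ be the tolerance required by Proposition A.7 with the above $\epsilon_0$ and $\zeta=1/(100M)$.

Suppose a proper subset $I$ of the inputs has been found. Let $g_I$ be their part of (2), and let $\hat g$ be the same sum formed from their estimates. The signs of $x\cdot w$ and $\hat x\cdot w$ differ with probability equal to the angle between the vectors divided by $\pi$. So each term of $\hat g-g_I$ has $L^2$ norm at most
$$|\hat c_i-c_i|+O\big(M\sqrt{\operatorname{dist}(\hat x_i,x_i)}\big).$$
Refining each estimate to a fixed inverse polynomial accuracy therefore ensures $\|\hat g-g_I\|_{L^2}\le t_0/(8M)$ and $\sup_w\|\hat g(w)\|\le2M$.

By Cauchy–Schwarz, the values of any query for the fields $g-\hat g$ and $g-g_I$ then differ by at most $t_0/2$. We can thus run Proposition A.7 on the remaining inputs by querying $g-\hat g$ at tolerance $t_0/2$.

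Test each candidate by Lemma A.8, using the original field $g$. Every passing candidate yields an input to distance $\epsilon_0$, so separation tells us whether that input is new. At least one is new. We also refine it using $g$, so errors do not accumulate between rounds.

After at most $M$ rounds all inputs are found, and we refine them to accuracy $\epsilon$. Lemma A.8(b) gives the signs of the coefficients. The algorithm makes $N_q\le\mathsf P$ queries. The quadratic ones have tolerance at least $1/\mathsf P$, and the linear ones at least $\epsilon/\mathsf P$.

**Answering queries from unperturbed triples.** Put
$$Y'=Y-\hat g,\qquad Q'=Q-Y\hat g^\top-\hat gY^\top+\hat g\hat g^\top,$$
with $\hat g=0$ for queries to $g$. Since $\hat g$ is odd, $\mathbb E[Q'\mid w]$ equals $(g-\hat g)(g-\hat g)^\top$ plus a constant and an odd function. Quadratic queries annihilate both extra terms, and linear queries annihilate $b$.

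So $\langle Y',\Phi\rangle$ and $\langle Q',\Phi\rangle$ are unbiased. Their second moments are $O(\nu^2\omega^2)$, where $\omega=1$ for a linear query and $\omega=\nu$ for a quadratic one.

Answer a query of tolerance $t$ by averaging over a fresh block of $n_b=\lfloor m/N_q\rfloor$ triples, with fresh $z_j$, and adding a uniform variable on $[-t/2,t/2]$. By Chebyshev's inequality, the answer is invalid with probability $O(\nu^2\omega^2/(n_bt^2))$.

**Perturbed triples.** We couple the actual run to the unperturbed run. While their earlier answers agree, they ask the same query. On $\mathcal E$, their averages then differ by at most
$$\frac{5K\omega}{n_b}\Big(\sum_{j\in\text{block}}\|\Phi(w_j,z_j)\|^2\Big)^{1/2}.$$
In the unperturbed run, $\Phi$ is independent of its block. So this bound has expectation at most $5K\omega/\sqrt{n_b}$.

Two uniform laws on intervals of length $t$ whose centers differ by $a$ can be coupled to agree except with probability $a/t$. Hence the probability that $\mathcal E$ holds and the runs first disagree at this query is at most $5K\omega/(t\sqrt{n_b})$.

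For $m\ge\mathsf PK^2(\nu^4+\nu^2/\epsilon^2)$, the sampling and coupling failures sum to at most $0.04$. Adding $0.05$ for $\mathcal E^c$ and $0.01$ for Proposition A.7 proves the first claim.

**Unrestricted time.** Apply the test of Lemma A.8 to every point of an $\epsilon_0$-net of size $(3/\epsilon_0)^d$. This finds all inputs using only nonadaptive linear queries.

To answer them, split half the sample into $O(d\log(1/\epsilon_0))$ blocks of equal size $n_b$ and take the median of the block averages. For a fixed query, with probability at least $7/8$, a block has unperturbed error at most $4\nu/\sqrt{n_b}$ and satisfies $\sum_j\|\Phi(w_j)\|^2\le16n_b$. On $\mathcal E$, the perturbation adds at most $4K/\sqrt{n_b}$ to the error of such a block.

By Hoeffding's inequality and a union bound, with probability $0.99$ such blocks form a majority for every query. Refine one estimate per input on the other half of the sample, as above. No quadratic query is used, so the term $\nu^4$ is not needed. ∎

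### A.7 Proofs of Theorems 3.1 and 3.2(a)

Let $\tilde Z_j\in\mathbb R^d$ be the observed first-layer block. Let $Z_j=\alpha_j(b+g(w_j))+s\xi_j$ be the same block with $G^*$ in place of $G$. Take
$$Y_j=\alpha_jZ_j,\qquad Q_j=Z_jZ_j^\top,$$
and define $\tilde Y_j,\tilde Q_j$ from $\tilde Z_j$ in the same way. Then $\mathbb E[Y\mid w]=g+b$ and
$$\mathbb E[Q\mid w]=gg^\top+(bb^\top+s^2I)+(bg^\top+gb^\top).$$
The last term is odd. The moment bounds hold with $M=B$ and $\nu=O(B+s\sqrt d)$.

By (1) and Markov's inequality,
$$\sum_j\|\tilde Z_j-Z_j\|^2\le\mathsf P\quad\text{with probability at least }0.96. \tag{5}$$
With probability $0.99$ we also have $\max_j|\alpha_j|\le\mathsf P$ and $\max_j\|Z_j\|\le\mathsf P\nu$. So Assumption A.1 holds with $K=\mathsf P$. Apply Theorem A.1 with $\epsilon=\mathsf P(1+s)/\sqrt m$. ∎

## Appendix B: Proofs of Upper Bounds with Defenses

In each case we check the moment conditions and (5).

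### B.1 Local aggregation

With probability $0.99$, all initial $|\alpha_j|$ and $\|w_j\|$ are at most $\mathsf P$. By induction over the $T$ steps, for $m\ge\mathsf P$ each pair $(\alpha_j,w_j)$ moves by at most $\mathsf P/m$ in total. Consequently so does each $f(x_i)$.

An activation indicator can change only if $|w_j\cdot x_i|\le\mathsf P/m$ at initialization. With probability $0.99$, this affects at most $\mathsf P$ neurons, and each of their blocks changes by at most $\mathsf P$. Every other block changes by at most $\mathsf P/m$. Together with (1), this gives (5) with the same $Z_j$. ∎

### B.2 Clipping and noise

Let $\bar v=\mathbb E\|G_1^*\|^2\le6B^2$. Apply Lemma A.8(b) at $x_1$, with exact answers and $\epsilon=\epsilon_0$. It gives
$$\tfrac12\le|x_1\cdot T(x_1)|\le2n\|g\|_{L^2}.$$
Hence $\bar v\ge\|g\|_{L^2}^2\ge1/\mathsf P$. Chebyshev's inequality and (1) now show that $\big|\|G\|-\sqrt{m\bar v}\big|\le\mathsf P$ with probability $0.98$.

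The clipping factor is therefore $\varrho_*(1+O(\mathsf P/\sqrt m))$, where $\varrho_*=\min\{1,C/\sqrt{m\bar v}\}$ is deterministic. The known number $\varrho_0=\min\{1,C/(3B\sqrt m)\}$ satisfies $1\le\varrho_*/\varrho_0\le\mathsf P$.

Divide the observation by $\varrho_0$. Then (5) holds with coefficients $c_i=-y_i\varrho_*/\varrho_0$, bound $M=\mathsf P$ and noise level $s/\varrho_0$. ∎

### B.3 Dropout

Scale retained terms by $1/q$, so that $\mathbb E[Y\mid w]$ is unchanged. Let $Z$ include the masks.

- For masks per neuron, take $Q=qZZ^\top$.
- For masks per entry, take $ZZ^\top$ with its diagonal multiplied by $q$.
- For masks per neuron and example, take $Q=ZZ^\top$.

In the first two cases, only the constant term of $\mathbb E[Q\mid w]$ changes. In the third, it acquires the additional term
$$2(1/q-1)\sum_ic_i^2\,(1+\operatorname{sgn}(x_i\cdot w))\,x_ix_i^\top,$$
which is a constant plus an odd function. In all cases, $\nu$ and the bounds in (1) grow by at most $\mathrm{poly}(1/q)$. ∎

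## Appendix C: Analysis of Reconstruction Lower Bound

### C.1 Proof of Theorem 3.2(b)

Given the weights, the total variation distance between $N(G,s^2I)$ and $N(0,s^2I)$ is at most $\|G\|/s$. By (1), its expectation is $O(B\sqrt m/s)=o(1)$. ∎

### C.2 Proof of Theorem 3.3

The gradient lies in a secret plane, so a reduction that does not know the secret cannot generate it directly. We instead generate the first-order expansion of its noisy likelihood. This is accurate enough when $m$ is below $s^4$ by a polynomial factor.

**The batch.** Fix an orthogonal matrix $J$ with $J^2=-I$. For $0\le k<B$ let
$$R_k=\cos(\pi k/B)\,I+\sin(\pi k/B)\,J .$$
Draw a uniform unit vector $u$, and put $u_k=R_ku$ and $c_k=-y_k=(-1)^k$. Let $x_k=-u_k$ for $B/3\le k<2B/3$, and $x_k=u_k$ otherwise.

The separation is $\sin(\pi/B)\ge2/B$. Since $u_k-u_{k+B/3}+u_{k+2B/3}=0$ and $B/3$ is even, we have $b=0$. Also $g(w)=\sum_kc_k\operatorname{sgn}(u_k\cdot w)u_k$.

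For even $n<B$, the entries of $u_k^{\otimes n}$ are combinations of $e^{2\pi\mathrm ilk/B}$ with $|l|<B/2$. Each of these is orthogonal to $(-1)^k$. Therefore
$$\sum_kc_ku_k^{\otimes n}=0\qquad(n\text{ even},\ n<B). \tag{6}$$

Set
$$s_1=\frac s{2\sqrt d},\qquad\Gamma=d^{3/2},\qquad\Lambda=\log\frac{s_1^2}{\Gamma},\qquad\theta=\frac{2B\Lambda}{\pi s_1}.$$
Since $1\le m\le s^4/d^{19}$, we have $s_1\ge d^{17/4}/2$. So $\Lambda=\Theta(\log d)$, and $B\Lambda^2\le s_1$ for large $d$.

**Step 1: reduction to noisy values of $g$.** By (1), replacing $G$ with $G^*$ changes the observation by $O(B/s)=o(1)$ in total variation.

Suppose we have a pair $(w,Z)$, with $w$ standard Gaussian and $Z=g(w)/s_1+N(0,I_d)$. Draw $\alpha\sim N(0,1)$ and define the linear map $Az=(w\cdot z,\alpha z)$. Output $s_1AZ$ plus independent Gaussian noise of covariance $s^2I-s_1^2AA^\top$. This has the law of one block of $G^*+s\xi$.

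The covariance is positive semidefinite when $\alpha^2+\|w\|^2\le4d$. This holds for all $m$ blocks with probability $1-o(1)$. If instead $Z$ is standard Gaussian and independent of $w$, the same procedure outputs pure noise. It therefore suffices to simulate the pairs $(w,Z)$.

**Step 2: approximating the likelihood.** Relative to $N(0,I_{2d})$, the pair $(w,Z)$ has density
$$D=\exp\Big(\frac{g\cdot Z}{s_1}-\frac{\|g\|^2}{2s_1^2}\Big).$$
Let $a=\|g(w)\|^2/s_1^2\le1$. In $L^2$ of that Gaussian measure,
$$\|D-1-g\cdot Z/s_1\|_2^2=\mathbb E[e^a-1-a]\le B^4/s_1^4. \tag{7}$$

Recall that $\operatorname{sgn}t=\frac2\pi\int_0^\infty\sin(\rho t)\,d\rho/\rho$. Define
$$S(t)=\frac2\pi\int_\Gamma^{s_1^2}\sin(\rho t)\,\frac{d\rho}\rho,\qquad\text{so that } |S|\le2 .$$
The omitted high frequencies contribute $O(\min\{1,1/(s_1^2|t|)\})$, which has Gaussian $L^2$ norm $O(1/s_1)$.

For the low frequencies, (6) cancels all Taylor terms of degree below $n=B-1$ in $\sum_kc_k\sin(\rho\,u_k\cdot w)u_k$. The remainder has $L^2$ norm at most
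$$B\rho^n\sqrt{(2n-1)!!}/n!\le B(2e\rho^2/n)^{n/2}.$$
Its integral against $d\rho/\rho$ over $[0,\Gamma]$ is at most $2^{-d}$ for large $d$. Thus
$$\Big\|g-\sum_kc_kS(u_k\cdot w)u_k\Big\|_2=O(B/s_1). \tag{8}$$

Now define
$$D'=1+\frac1{s_1\theta}\sum_kc_k\,S(u_k\cdot w)\sin(\theta\,u_k\cdot Z).$$
The sum is odd in $Z$, and $D'\ge1-\pi/\Lambda\ge1/2$. So $D'$ is a probability density.

Using $|\sin(\theta t)/\theta-t|\le\theta^2|t|^3/6$ together with (7) and (8),
$$\|D-D'\|_2=O\Big(\frac{B^2}{s_1^2}+\frac{B\theta^2}{s_1}\Big)=O\Big(\frac{B^2}{s_1^2}\Big).$$
Hence
$$\mathrm{KL}(D\,\|\,D')\le\chi^2(D\,\|\,D')\le2\|D-D'\|_2^2=O(d^{18}/s^4).$$
Over $m$ independent samples the divergence is $O(1/d)$. It therefore suffices to sample from $D'$.

**Step 3: sampling one frequency.** Fix a polynomially bounded $\lambda\ge\Gamma$ and a sign $\pm$. Take $N=\lceil\lambda^2/d^2\rceil$ CLWE samples $(v_l,\varphi_l)$, and put
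$$v=\frac d\lambda\sum_lv_l,\qquad\varphi=\sum_l\varphi_l .$$
Then $v\sim N(0,t^2I)$ with $1\le t^2\le1+1/d$, and $\varphi=\lambda u\cdot v+N(0,N\beta^2)$ modulo $2\pi$. Accept $v$ with probability
$$e^{-\|v\|^2(1-t^{-2})/2}\cdot\frac{1\pm\cos\varphi}2 .$$

Relative to $N(0,I_d)$, the accepted part has density
$$\tfrac12t^{-d}\big(1\pm e^{-N\beta^2/2}\cos(\lambda u\cdot v)\big).$$
So the acceptance probability is at least $1/4$, and $d$ attempts suffice except with exponentially small probability. The output density is within $O(N\beta^2+e^{-\lambda^2/2})$ of $1\pm\cos(\lambda u\cdot v)$ in $L^1$. Choose the inverse polynomial $\beta$ so that this error is $o(1/m)$ for every $\lambda$ used below.

If the phases $\varphi_l$ are independent and uniform, the output is exactly standard Gaussian.

**Step 4: sampling from $D'$.** Choose $k$ uniformly, $\rho\in[\Gamma,s_1^2]$ with density $1/(\Lambda\rho)$, and a uniform sign $\varsigma$. Let $\lambda=\sqrt{\rho^2+\theta^2}$.

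Step 3, followed by the rotation $R_k$, gives $v$ with density $1-\varsigma c_k\cos(\lambda u_k\cdot v)$, up to the stated error. With an independent standard Gaussian $v'$, set
$$w=\frac{\rho v-\varsigma\theta v'}\lambda,\qquad Z=\frac{\varsigma\theta v+\rho v'}\lambda .$$
This change of variables is orthogonal. So $(w,Z)$ has density
$$1-\varsigma c_k\cos(\rho\,u_k\cdot w+\varsigma\theta\,u_k\cdot Z).$$
Averaging over $\varsigma$ gives $1+c_k\sin(\rho\,u_k\cdot w)\sin(\theta\,u_k\cdot Z)$. Averaging over $\rho$ and $k$ gives exactly $D'$, because $\pi/(2B\Lambda)=1/(s_1\theta)$.

Steps 1–4 form a polynomial-time map that does not use $u$. Up to total variation $o(1)$, it sends CLWE samples with secret $u$ to the observation for our batch, and sends null samples to the weights with pure noise. Assumption 2.2 now gives the indistinguishability claim.

**Step 5: reconstruction.** Suppose an efficient attack outputs a list of unit vectors, one of which has correlation at least $d^{-1/5}$ with an input, with probability at least a constant $p>0$ for infinitely many $d$.

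Draw a Haar orthogonal matrix $O$ and rotate fresh CLWE samples by it, so that their secret is $Ou$. Run the simulation and the attack. Form the list of all $O^\top R_k^\top\hat x$, over all $k$ and all outputs $\hat x$. Repeat independently to obtain a second list.

Given $u$, the two lists are independent. The law of each is invariant under rotations fixing $u$. Each contains, with probability $p-o(1)$, a vector whose inner product with $u$ is at least $d^{-1/5}$ in absolute value.

By concentration on the sphere and a union bound, with probability $1-o(1)$ the components orthogonal to $u$ contribute at most $d^{-0.45}$ to every inner product between the lists. So with probability $p^2-o(1)$, some such inner product exceeds $d^{-2/5}/2$ in absolute value.

For null samples, the attack's output is independent of $O$. The two lists are then independent and consist of marginally uniform vectors. With probability $1-o(1)$, all inner products between them are at most $d^{-0.45}$ in absolute value.

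Comparing the largest inner product with $d^{-2/5}/2$ therefore distinguishes the two cases with constant advantage. This contradicts Assumption 2.2. ∎
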